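\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cdim}{cdim}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Linearizing Behavioral Foundation Models:\\
Linear Task Encodings Are Near-Optimal in Every Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
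Successor features and forward-backward representations describe a task by a
few linear functionals of its reward. Cetin, Touati and Ollivier removed this
linearity with auto-regressive features, and were surprised by how little they
gained. We prove that, for models meant to solve a whole class of rewards from
every state, the gain of \emph{any} nonlinear encoding is limited in \emph{any}
environment.

Take a finite Markov decision process with action set $A$ and horizon
$H=1/(1-\gamma)$. Suppose some encoder compresses each reward into $b$ bits that
specify an $\eps$-optimal policy. If the rewards range over an ellipsoid, such as
an $L^2$ or kernel ball, then successor features of dimension
$\tilde O(|A|H^5b)$ reach the same regret $\eps$. These features are randomized
and computable in polynomial time. For the class of all bounded rewards,
randomized linear encodings reach regret $O(H^2\eps)$ in dimension
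$\tilde O(|A|Hb)$, and regret $O(H\eps)$ in dimension $\tilde O(|A|Hb^2)$. For
this class, a factor $H$ in the regret and a factor $|A|$ in the dimension are
necessary up to logarithms, even for auto-regressive features.

The main step is a lower bound on the size of every task encoding, obtained by
combining the Bellman equation with the Brunn--Minkowski inequality. It also
characterizes the environments that admit compact zero-shot models.
\end{abstract}

\section{Introduction}

A behavioral foundation model (BFM) maps a reward function $r$ to a short code
$z$, and then runs a pretrained policy $\pi_z$. In successor features
\citep{barreto,borsa} and forward-backward (FB) representations
\citep{fb1,fb2}, the map $r\mapsto z$ is linear.

\citet{cetin} regard this as a basic restriction of both frameworks. They
introduce auto-regressive features and show that these approximate any continuous
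encoder. Their construction, however, uses one coordinate per state, and at that
size a linear encoding already determines the reward. Their experiments show only
moderate gains, which led them to suspect that expressivity was not the
bottleneck in the environments they tried.

The open question is therefore one of size. Is there an environment where a short
nonlinear code solves all tasks accurately, while every linear code must be much
longer? We show that there is none, up to polynomial factors in the horizon and
the number of actions. Our contributions are as follows.

\begin{itemize}
\item We prove that every BFM for an ellipsoid of rewards, or for all bounded
rewards, can be replaced by one with a linear encoding of comparable size
(Theorem~\ref{thm:main}). Nothing is assumed about the dynamics or the original
encoder. The number of states and the accuracy enter the dimension only through
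logarithms. For ellipsoids there is no loss in regret.

\item We identify a geometric quantity, the \emph{controllable dimension}, that
bounds the optimal code length from above and below in each environment
(Theorem~\ref{thm:char}). The lower bound is the main new ingredient. It holds
for every symmetric convex class of rewards.

\item We determine what nonlinearity can still buy. For bounded rewards, against
linear encodings of polynomially related size, the largest possible gain in
regret is $H$ up to a logarithm. In the example that attains this gain,
auto-regressive features fail just as linear ones do (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Preliminaries: Notation, Task Classes, and Task Encodings}

\paragraph{Markov decision process, notation.}
Let $(S,A,P,\gamma)$ be a reward-free Markov decision process (MDP) with $S$ and
$A$ finite and $0<\gamma<1$. Put $H=1/(1-\gamma)$. Policies are stationary and may
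be stochastic. The successor measure of $\pi$ from $s$ is the vector
$M^\pi_s\in\R^S$ with entries
$M^\pi_s(x)=\sum_{t\ge0}\gamma^t\Pr(s_t=x\mid s_0=s,\pi)$. For a reward
$r\in\R^S$, the value is $V^\pi_r(s)=\ip{M^\pi_s}{r}$. We write $Q^\pi_r$ for the
$Q$-function, $A^\pi_r=Q^\pi_r-V^\pi_r$ for the advantage, and $V^\star_r$ for the
optimal value. The \emph{regret} of $\pi$ is
\[
\Reg(\pi,r)=\max_{s\in S}\big(V^\star_r(s)-V^\pi_r(s)\big).
\]
Our bounds depend on the actions mainly through
\[
\kappa=\max_{s\in S}\ \dim\operatorname{span}\{P(\cdot\mid s,a):a\in A\}\ \le\ |A|.
\]
If the transition probabilities are affine in an action vector from $\R^k$, then
$\kappa\le k+1$, however finely the actions are discretized.

\paragraph{Task classes.}
A \emph{task class} is a nonempty compact convex set $\K\subset\R^S$ with
$\K=-\K$. It is an \emph{ellipsoid} if it is an invertible linear image of the
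Euclidean ball. Examples are the unit ball of $L^2(\rho)$, for a data distribution
$\rho$ of full support, and balls of smooth rewards defined by a positive definite
kernel. It is a \emph{box} if it is an invertible linear image of $[-1,1]^S$.
Examples are all bounded rewards, and all rewards with prescribed bounds on their
wavelet coefficients.

\paragraph{General and linear models.}
An encoder with $b$ bits of output selects one of $2^b$ policies. We allow it to
make the best possible selection.

\begin{definition}
A \emph{$b$-bit model with regret $\eps$} on $\K$ is a possibly random list of
$2^b$ policies such that, for each $r\in\K$, with probability at least $1/2$ the
list contains a policy with $\Reg(\pi,r)\le\eps$.
\end{definition}

This covers any architecture whose latent vector has $d$ entries stored on $w$
bits each, with $b=wd$. It also covers any test-time search over that latent
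space.

\begin{definition}
A \emph{linear model} of dimension $d$ consists of possibly random features
$B\colon S\to\R^d$ and policies $(\pi_z)_{z\in\R^d}$, drawn before the reward is
known. The code of $r$ is $z_r=\E_{s\sim\rho}[r(s)B(s)]$. The model has
\emph{regret $\eps$ with failure probability $\delta$} if, for each $r\in\K$, we
have $\Reg(\pi_{z_r},r)\le\eps$ with probability at least $1-\delta$.
\end{definition}

Every linear map $r\mapsto z$ has this form. By averaging, for any distribution of
tasks on $\K$, some fixed draw of the model succeeds on a fraction at least
$1-\delta$ of the tasks. An \emph{auto-regressive model} \citep{cetin} is defined
in the same way, except that
$z_i=\E_{s\sim\rho}[r(s)B_i(s,z_1,\dots,z_{i-1})]$. All maps are assumed
measurable.

\section{Linearizing Arbitrary Task Encodings}

\subsection{Linear Encodings Match Nonlinear Ones}

To set the scale of the rewards, define the \emph{spread}
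\[
W_r(s)=V^\star_r(s)+V^\star_{-r}(s),\qquad \norm{r}_W=\max_s W_r(s).
\]
Thus $W_r(s)$ is the gap between the best and the worst return from $s$. It is
convex and even in $r$, and $\norm{\cdot}_W$ is a seminorm. For $\eps>0$ put
\[
R_0=\max_{r\in\K}\norm{r}_W,\qquad \Lambda=\ln\Big(e+\frac{R_0}{H\eps}\Big).
\]
If $\K\subset[-1,1]^S$, then $\Lambda\le\ln(e+2/\eps)$. All constants in
$O(\cdot)$ are absolute.

\begin{theorem}[Linearization]\label{thm:main}
Suppose a task class $\K$ in a finite MDP admits a $b$-bit model with regret
$\eps>0$. Let $\delta\in(0,1)$ and
\[
v=\lfloor 360\,\kappa H\Lambda\,(b+1)\rfloor+1 .
\]
Then there are linear models with failure probability $\delta$ and the following
guarantees.
\begin{center}
\begin{tabular}{llll}
\hline
 & Task class & Regret & Dimension\\ \hline
(a) & ellipsoid & $\eps$ & $O\big(H^4\,v\ln(2|S||A|/\delta)\big)$\\
(b) & box & $180H^2\eps$ & $O\big(v\ln(2|S||A|/\delta)\big)$\\
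(c) & box & $362H\eps$ & $O\big(v\,(b+\ln(2|S|/\delta))\big)$\\
(d) & arbitrary & $36\,vH\eps$ & $v-1$\\ \hline
\end{tabular}
\end{center}
In (a), $\pi_z$ is an optimal policy for a reward $\phi^\top z$, and all features
can be computed from the MDP, $\K$, $v$ and $\delta$ with a number of arithmetic
operations polynomial in $|S|$, $|A|$ and the dimension. The model in (d) is
deterministic and never fails.
\end{theorem}

For the unit ball of $L^2(\rho)$, the model in (a) has $\phi=B$. If $F$ denotes
the successor features of $B$, it takes the usual form
\[
z=\E_{s\sim\rho}[r(s)B(s)],\qquad \pi_z(s)\in\argmax_a F(s,a,z)^\top z .
\]
The features are simple. Fix any reference policy, and view its advantages as
linear functionals of the reward. Keep the first $v-1$ directions found by pivoted
Gram--Schmidt on these functionals, and append Gaussian random features.

Parts (a) and (b) also rule out a better scaling exponent for nonlinear encoders.
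If $b$-bit models have regret of order $b^{-\beta}$, then linear models have
regret of order $d^{-\beta}$, up to logarithms and powers of $H$ and $\kappa$.

\subsection{How Short Can a Task Code Be?}

\paragraph{Intuition: comparing a reward with its opposite.}
A linear code works by estimating advantages. A general code only has to name a
good policy, which can be far less informative. For instance, one attractive state
can dominate all the others, so that the policy ignores most of the reward. We
must show that this cannot save much over a whole class of rewards.

Consider the rewards with $\norm{r}_W\le R$, and suppose $W_r(s)$ is close to $R$.
Then no action at $s$ is nearly optimal for both $r$ and $-r$: after a common first
action, the two returns could differ by at most $\gamma R$. When there are two
actions, it follows that if $r$ and $r'$ share a good policy, then $(r-r')/2$ has
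spread at most about $(1-c/H)R$, for a constant $c>0$.

Some policy in the list is good on a fraction about $2^{-b}$ of these rewards. By
the Brunn--Minkowski inequality, their half-differences occupy at least as much
volume. So the spread can be reduced by a factor $1-c/H$ at a cost of only
$2^{-b}$ in volume. In dimension $u$, such a reduction should cost $e^{-cu/H}$,
which forces $u\lesssim Hb$.

With more actions, ties break this argument. We then take half-differences
$O(\kappa)$ times in a row, and control the accumulated error with a martingale.

\paragraph{The controllable dimension: formal description.}
Let
\[
D=\{m\in\R^S:\ |\ip{m}{r}|\le\norm{r}_W\ \text{for all } r\in\R^S\}.
\]
This compact set is the convex hull of the differences $M^\pi_s-M^{\pi'}_s$. It
describes the changes in occupancy that the agent can cause.

\begin{definition}
The \emph{controllable dimension} $\cdim_\Delta(\K)$ at scale $\Delta>0$ is the
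largest $u$ such that some matrix $T$ with $u$ rows, all in $D$, satisfies
$\vol(T\K)\ge(2\Delta)^u$. Here $\vol$ is Lebesgue measure on $\R^u$. The
dimension is $0$ if there is no such $u\ge1$.
\end{definition}

\begin{theorem}[Optimal code length]\label{thm:char}
For every finite MDP and every task class $\K$, any $b$-bit model with regret
$\eps>0$ satisfies
\begin{equation}\label{eq:lower}
b+1\ \ge\ \frac{\cdim_{18H\eps}(\K)}{360\,\kappa H\Lambda}.
\end{equation}
Conversely, if $\K$ is an ellipsoid or a box, there is a $b$-bit model with regret
$\eps$ and
\begin{equation}\label{eq:upper}
b=O\Big(\big(1+\cdim_{\eps/(12H)}(\K)\big)\,\ln(2|S||A|)\,\ln(2+HR_0/\eps)\Big).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} follows from \eqref{eq:lower} and from constructions of
linear features whose number is governed by the controllable dimension. All
proofs are in Appendix~\ref{app:proofs}.

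\section{Sharpness and Discussion}

\subsection{What Nonlinearity Can Still Buy}

\begin{theorem}\label{thm:sharp}
Consider a deterministic MDP with $N\ge16$ states. Assume every state has an
action that stays there, and every state can be reached from every other within
$L\le H/8$ steps. Let $\K=[-1,1]^S$.
\begin{enumerate}
\item There is a $\lceil\log_2N\rceil$-bit model with regret $2(L-1)$.
\item Every auto-regressive model with regret $H/8$ and failure probability $1/2$
has dimension at least $N/(500\ln N)$. This includes linear models, and allows
exact real-valued codes.
\end{enumerate}
\end{theorem}

\paragraph{The factor $H$ in the regret.}
Let $S=\{0,1\}^L$, with three actions: stay, shift in a $0$, or shift in a $1$.
Take $L=\lceil c\log_2H\rceil$, with $c$ fixed and $H$ large. Then $L$ bits give
regret $\eps=2L$, while a linear model needs dimension $H^{c-o(1)}$ to reach
regret $H\eps/(16L)$. Since $c$ is arbitrary, no dimension bound polynomial in
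$H$, $b$, $|A|$ and $\ln|S|$ can guarantee regret $o(H/\ln H)\,\eps$. So the
regret in Theorem~\ref{thm:main}(c) is optimal up to a logarithm.

The same example shows that the universality of auto-regressive features does not
survive a bound on their dimension. To approach the performance of the encoder
$r\mapsto\argmax_s r(s)$, they need exponentially more coordinates than it needs
bits.

\paragraph{The factor $\kappa$ in the dimension.}
Give each state one action leading to each state, so that $L=1$ and $\kappa=N$,
and let $H=8$. Then $\lceil\log_2\kappa\rceil$ bits give regret zero, while regret
$1$ requires linear dimension $\Omega(\kappa/\ln\kappa)$.

\subsection{Discussion}

\paragraph{The role of the starting state.}
As in the optimality theorems for FB \citep{fb1,cetin}, we ask for one policy that
is good from every state. This is essential. Take a binary tree of depth
$L\le H/8$ with absorbing leaves. From the root, $L$ bits specify an exactly
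optimal path. Yet the proof of Theorem~\ref{thm:sharp}, applied to rewards
supported on the leaves, shows that linear models need dimension $\Omega(2^L/L)$
to reach regret $H/8$ from the root.

\paragraph{Offline constraints.}
Offline methods often restrict the policy at each state, for instance to the
actions seen in the data. If the allowed action distributions form a polytope, we
can treat its vertices as the actions. This does not increase $\kappa$, and the
theorems then hold with regret measured against the best allowed policy.

\paragraph{Limitations.}
The results concern models that are accurate on an entire symmetric convex class.
They do not limit the gain of a nonlinear encoder tailored to a particular prior
or to a nonconvex family of tasks. For $\K=[-1,1]^S$ they are informative only
when $\eps$ is small, since regret never exceeds $2H$.

We assume known dynamics and exact computation of $z$, and we do not show that FB
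training finds our features. The constants and powers of $H$ are too large to
predict performance at the dimensions used in practice. Finally, for boxes, we do
not know whether the regret of (c) can be reached with dimension nearly linear in
$b$.

\section{Related Work}

Linear task encodings originate with successor features \citep{barreto,borsa} and
FB \citep{fb1,fb2}. Nonlinear alternatives include auto-regressive features
\citep{cetin} and functional reward encodings \citep{frans}. \citet{zheng} show
that an exact FB representation needs full dimension. \citet{ollivier1}
characterizes the best linear features under strong regularization, and
\citet{ollivier2} shows how to optimize them for a given prior. \citet{tang} study
optimal low-rank advantage features for a fixed policy. Our use of the advantages
of a reference policy is close to \citep{ollivier1,tang}. These optimality results
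compare linear features with each other, whereas we compare them with all
encoders.

Finite sets of policies that serve many rewards appear in \citep{alegre,mutti},
where the focus is on constructing them. Entropy-regularized optimal policies
determine the reward up to shaping \citep{cao}. This fails without
regularization, which is the obstacle that \eqref{eq:lower} overcomes. In one-way
communication, message length is characterized by a VC dimension
\citep{kremer,hu}, but there the decoder must evaluate the functions themselves.
Theorem~\ref{thm:main} is similar in spirit to the equivalence between turnstile
streaming and linear sketching \citep{lnw}, although the model and the proof are
different.

Auto-regressive features are adaptive linear measurements. It is classical that
deterministic adaptivity gains at most a constant factor for linear problems on
symmetric convex classes \citep{gal}; see \citep{knu} for this and for the
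randomized case. That argument inspects the measurements taken at the zero input,
so it does not apply to general encoders.

Our constructions use known tools: greedy determinant bounds for widths (see
\citep{knu}), Gaussian linear Monte Carlo approximation \citep{mathe}, and the
determinant maximization of \citet{lewis}. The controllable dimension is modeled
on the volume numbers of an operator \citep{pisier}. Lemma~\ref{lem:balance} is a
quantitative form of the fact that random labels are not linearly separable
\citep{cover}. To our knowledge, Lemma~\ref{lem:shrink} and the resulting
comparison of linear with arbitrary encoders are new.

\section{Conclusions}

For ellipsoids of rewards and for bounded rewards, an environment admits a compact
and accurate BFM only if it admits one with a linear task encoding, up to
polynomial factors in the horizon and the number of actions. The size of both is
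governed by the controllable dimension. In this setting, the suspicion of
\citet{cetin} that linearity is not the bottleneck holds in every environment.
Larger gains from nonlinear encoders must come from specializing to particular
tasks or starting states, or from easier training.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Standard Tools}

We use the following facts from convex geometry \citep{schneider} and probability
\citep{wainwright}.
\begin{itemize}
\item \emph{Brunn--Minkowski.} For nonempty compact convex $C\subset\R^u$, we have
$\vol(\frac12(C-C))\ge\vol(C)$.
\item \emph{Volume of a zonotope.} For a $u\times|S|$ matrix $T$, we have
$\vol(T[-1,1]^S)=2^u\sum_I|\det T_I|$, where $T_I$ ranges over the $u\times u$
submatrices.
\item \emph{Sauer--Shelah.} If $n\ge\kappa$ vectors $p_j$ span a space of
dimension at most $\kappa$, the sets $\{j:\ip{h}{p_j}>0\}$ take at most
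$(en/\kappa)^\kappa$ values as $h$ varies.
\item \emph{Maximal inequality.} For uniform $\sigma\in\{\pm1\}^n$ and nonempty
$\mathcal T\subset\{\pm1\}^n$, we have
$\E\max_{\tau\in\mathcal T}\ip{\sigma}{\tau}\le\sqrt{2n\ln|\mathcal T|}$.
\item \emph{Gaussian projections.} Let $G$ have $k$ rows and independent
$\mathcal N(0,1/k)$ entries. For fixed $h,y$ and $0<\eta\le1$,
\begin{equation}\label{eq:jl}
\Pr\big(|\ip{Gh}{Gy}-\ip{h}{y}|>\eta\norm{h}_2\norm{y}_2\big)\le4e^{-k\eta^2/8}.
\end{equation}
This follows by polarization from
$\Pr(|\chi^2_k/k-1|>\eta)\le2e^{-k\eta^2/8}$.
\end{itemize}

Fix any reference policy $\pi_0$, and define $\alpha_{s,a}\in\R^S$ by
$\ip{\alpha_{s,a}}{r}=A^{\pi_0}_r(s,a)$ for all $r$.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item The set $D$ contains every $M^\pi_s-M^{\pi'}_s$ and every $\alpha_{s,a}$.
\item The state-action reward $A^{\pi_0}_r$ has the same optimal policies as $r$.
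If $\norm{\hat A-A^{\pi_0}_r}_\infty\le\eta$, then every optimal policy for the
reward $\hat A$ has regret at most $2H\eta$ for $r$.
\item Every optimal policy for $\hat r$ has regret at most $\norm{r-\hat r}_W$ for
$r$.
\end{enumerate}
\end{lemma}

\begin{proof}
All values $V^\pi_r(s)$ and $Q^\pi_r(s,a)$ lie in
$[-V^\star_{-r}(s),V^\star_r(s)]$, an interval of length $W_r(s)$. This proves
part 1.

By telescoping \citep{kakade}, the value of $\pi$ for the reward $A^{\pi_0}_r$ is
$V^\pi_r-V^{\pi_0}_r$. Replacing this reward by $\hat A$ changes each value by at
most $H\eta$. This proves part 2.

If $\pi$ is optimal for $r$ and $\hat\pi$ for $\hat r$, then
$\ip{M^\pi_s-M^{\hat\pi}_s}{r}\le\ip{M^\pi_s-M^{\hat\pi}_s}{r-\hat r}
\le\norm{r-\hat r}_W$. This proves part 3.
\end{proof}

\subsection{The Lower Bound for Arbitrary Encoders}

The first lemma handles ties between actions. It says that if many actions are
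split at random into two groups, then a large part of one group has the same
average effect as a large part of the other.

\begin{lemma}\label{lem:balance}
Let $n=40\kappa$, and let $p_1,\dots,p_n$ span a space of dimension at most
$\kappa$. There are weights $w(\sigma)\in[0,1]^n$, for $\sigma\in\{\pm1\}^n$, such
that $\sum_j\sigma_jw_j(\sigma)p_j=0$ for every $\sigma$, and
$\E\sum_jw_j(\sigma)\ge n/4$ for uniform $\sigma$.
\end{lemma}

\begin{proof}
Choose $w(\sigma)$ to maximize $\sum_jw_j$ under the stated constraints. By linear
programming duality, the maximum equals
\[
\min_h\ \max_{w\in[0,1]^n}\sum_jw_j\big(1-\sigma_j\ip{h}{p_j}\big)
=\min_h\sum_j\big(1-\sigma_j\ip{h}{p_j}\big)_+ .
\]
Set $\tau_j(h)=1$ if $\ip{h}{p_j}>0$, and $\tau_j(h)=-1$ otherwise. Each index
with $\sigma_j\ne\tau_j(h)$ contributes at least $1$ to the last sum. Hence
\[
\sum_jw_j(\sigma)\ge\tfrac12\big(n-\max_h\ip{\sigma}{\tau(h)}\big).
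\]
There are at most $(40e)^\kappa\le e^{5\kappa}$ patterns $\tau(h)$. So
$\E\max_h\ip{\sigma}{\tau(h)}\le\sqrt{10n\kappa}=n/2$.
\end{proof}

For $R\ge0$, write $\K_R=\{r\in\K:\norm{r}_W\le R\}$.

\begin{lemma}[Reducing the spread costs little volume]\label{lem:shrink}
Suppose $\K$ admits a $b$-bit model with regret $\eps$. Let $R\ge0$ and
$R'=(1-\frac1{8H})R+\eps$. Then, for every linear map $T\colon\R^S\to\R^u$,
\[
\vol(T\K_{R'})\ \ge\ 2^{-40\kappa(b+1)}\vol(T\K_R).
\]
\end{lemma}

\begin{proof}
We may assume $\vol(T\K_R)>0$. Let $n=40\kappa$.

\medskip\noindent\emph{Step 1: repeated half-differences.}
We construct compact symmetric convex sets
$\K_R=X_0\supset X_1\supset\dots\supset X_n$. Given $X_{j-1}$, put
\[
C(\pi)=\{r\in X_{j-1}:\Reg(\pi,r)\le\eps\}.
\]
This set is compact and convex, because $\Reg(\pi,\cdot)$ is convex. Each point of
$TX_{j-1}$ belongs, with probability at least $1/2$, to $TC(\pi)$ for some $\pi$
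in the model's list. By Fubini's theorem, some draw of the list covers at least
half the volume of $TX_{j-1}$ in this way. So there is a policy $\pi_j$ for which
$C_j=C(\pi_j)$ satisfies $\vol(TC_j)\ge2^{-b-1}\vol(TX_{j-1})$.

Set $X_j=\frac12(C_j-C_j)$. It is compact, symmetric, convex and contained in
$X_{j-1}$. By Brunn--Minkowski, $\vol(TX_j)\ge\vol(TC_j)$. Therefore
$\vol(TX_n)\ge2^{-n(b+1)}\vol(T\K_R)$, and it remains to prove
$X_n\subset\K_{R'}$. Fix $x\in X_n$ and a state $s$. We show that $W_x(s)\le R'$.

\medskip\noindent\emph{Step 2: a martingale of rewards.}
Draw independent uniform signs $\sigma_n,\dots,\sigma_1$ in this order, and set
$x_n=x$. Given $x_j\in X_j$, write $x_j=(y-y')/2$ with $y,y'\in C_j$, chosen
before $\sigma_j$ is drawn. Put $x_{j-1}=y$ if $\sigma_j=1$, and $x_{j-1}=-y'$
otherwise. Then $x_{j-1}\in X_{j-1}$, and $x_n,\dots,x_0$ is a martingale. In
particular,
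\begin{equation}\label{eq:mart}
\sigma_jx_{j-1}\in C_j,\qquad
\E[x_0\mid\sigma_j,\dots,\sigma_n]=x_{j-1},\qquad
\E\,x_{j-1}=x .
\end{equation}

\medskip\noindent\emph{Step 3: three Bellman inequalities.}
Let $p_j=\sum_a\pi_j(a\mid s)P(\cdot\mid s,a)$. These probability vectors do not
depend on the signs, and they span a space of dimension at most $\kappa$. For a
probability vector $p$ on $S$, define
\[
\ell(r,p)=R-r(s)-\gamma\ip{p}{V^\star_r}-V^\star_{-r}(s).
\]
This function is concave in $r$ and affine in $p$. It satisfies
\begin{align}
\ell(r,p_j)&\ge0 &&\text{for } r\in\K_R,\label{eq:l1}\\
\ell(r,p_j)&\le R-W_r(s)+\eps &&\text{for } r\in C_j,\label{eq:l2}\\
\ell(r,p)+\ell(-r,p)&\ge R/H &&\text{for } r\in\K_R.\label{eq:l3}
\end{align}
For \eqref{eq:l1}, the Bellman equation gives
$r(s)+\gamma\ip{p_j}{V^\star_r}\le V^\star_r(s)$, so that
$\ell(r,p_j)\ge R-W_r(s)\ge0$. For \eqref{eq:l2}, use
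$r(s)+\gamma\ip{p_j}{V^\star_r}\ge V^{\pi_j}_r(s)\ge V^\star_r(s)-\eps$. The left
side of \eqref{eq:l3} equals $2R-W_r(s)-\gamma\ip{p}{W_r}$, which is at least
$(1-\gamma)R$ because $W_r\le R$ at every state.

\medskip\noindent\emph{Step 4: two estimates of one sum.}
Let $Z=\sum_j\ell(\sigma_jx_0,p_j)$. By \eqref{eq:mart} and concavity, then
\eqref{eq:l2}, and then evenness and convexity of $r\mapsto W_r(s)$,
\[
\E\,\ell(\sigma_jx_0,p_j)\le\E\,\ell(\sigma_jx_{j-1},p_j)
\le R+\eps-\E\,W_{x_{j-1}}(s)\le R+\eps-W_x(s).
\]
Thus $\E Z\le n(R+\eps-W_x(s))$.

For a lower bound, take the weights $w=w(\sigma)$ of Lemma~\ref{lem:balance}, and
put $\omega=\sum_jw_j$. Since the $p_j$ are probability vectors and
$\sum_j\sigma_jw_jp_j=0$, there is a probability vector $\bar p$ with
\[
\sum_{j:\sigma_j=1}w_jp_j=\sum_{j:\sigma_j=-1}w_jp_j=\frac\omega2\,\bar p .
\]
By \eqref{eq:l1}, then affinity in $p$, and then \eqref{eq:l3},
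\[
Z\ge\sum_jw_j\,\ell(\sigma_jx_0,p_j)
=\frac\omega2\big(\ell(x_0,\bar p)+\ell(-x_0,\bar p)\big)\ge\frac{\omega R}{2H}.
\]
Hence $\E Z\ge nR/(8H)$. The two estimates give
$W_x(s)\le R-R/(8H)+\eps=R'$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
We have $\K=\K_{R_0}$. Define $R_{i+1}=(1-\frac1{8H})R_i+\eps$, and let
$t=\lceil8H\Lambda\rceil\le9H\Lambda$. Then
$R_t\le e^{-\Lambda}R_0+8H\eps\le9H\eps$.

Let $T$ have $u$ rows in $D$, with $\vol(T\K)\ge(36H\eps)^u$. By definition of
$D$, the set $T\K_{R_t}$ lies in $[-9H\eps,9H\eps]^u$. Applying
Lemma~\ref{lem:shrink} $t$ times gives
\[
(18H\eps)^u\ge\vol(T\K_{R_t})\ge2^{-40\kappa(b+1)t}(36H\eps)^u .
\]
So $u\le40\kappa(b+1)t\le360\kappa H\Lambda(b+1)$.
\end{proof}

\subsection{Linear Features from the Controllable Dimension}

In this subsection, $\Delta>0$ is arbitrary and $v$ is any integer with
$v>\cdim_\Delta(\K)$.

If $\K=\Phi\K_0$ with $\Phi$ invertible, replace each reward $r$ by $\Phi^{-1}r$
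and each $m\in D$ by $\Phi^\top m$. This preserves the pairings $\ip{m}{r}$, the
sets $T\K$, and the linearity of encodings. We may therefore work with the
Euclidean unit ball or with the cube $[-1,1]^S$.

\begin{lemma}[Ellipsoids]\label{lem:ell}
Let $\K$ be the Euclidean unit ball and $0<\eta\le1$. There is a random matrix
$\mathsf B$ with at most $v+8\eta^{-2}\ln(4|S||A|/\delta)$ rows such that, for
each $r\in\K$, with probability at least $1-\delta$,
\[
\max_{s,a}\big|\ip{\alpha_{s,a}}{\mathsf B^\top\mathsf Br-r}\big|
\le\eta\sqrt v\,\Delta .
\]
\end{lemma}

\begin{proof}
Choose $m_1,\dots,m_v$ among the $\alpha_{s,a}$, each as far as possible from the
span of the previous ones. Call these distances $\theta_1\ge\dots\ge\theta_v$, and
let $T$ have rows $m_j$. The volume of $T\K$ is $\prod_j\theta_j$ times that of
the unit ball of $\R^v$. That ball contains a cube of side $2/\sqrt v$, so
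$\vol(T\K)\ge(2\theta_v/\sqrt v)^v$. Since $v>\cdim_\Delta(\K)$, we get
$\theta_v<\sqrt v\,\Delta$.

Let $\Pi$ be the orthogonal projection onto
$\operatorname{span}(m_1,\dots,m_{v-1})^\perp$. Then
$\norm{\Pi\alpha_{s,a}}_2\le\theta_v$ for all $s,a$. Take as rows of $\mathsf B$ an
orthonormal basis of $\operatorname{span}(m_1,\dots,m_{v-1})$, followed by the rows
of $G\Pi$. Here $G$ is as in \eqref{eq:jl}, with
$k=\lceil8\eta^{-2}\ln(4|S||A|/\delta)\rceil$. For every $\alpha$,
\[
\ip{\alpha}{\mathsf B^\top\mathsf Br-r}
=\ip{G\Pi\alpha}{G\Pi r}-\ip{\Pi\alpha}{\Pi r}.
\]
The claim follows from \eqref{eq:jl} and a union bound.
\end{proof}

For boxes, we first find a suitable Euclidean norm. Below, $\sqrt\nu f$ denotes
the vector with entries $\sqrt{\nu_x}f_x$.

\begin{lemma}\label{lem:lewis}
Let $\K=[-1,1]^S$. There are a matrix $T$ with $u<v$ rows and weights $\nu_x\ge0$
with $\sum_{x\in S}\nu_x=u$, such that every $m\in D$ can be written as
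\[
m=T^\top c+\sqrt\nu h+m',\qquad
c\in\R^u,\quad\norm{h}_2\le3\Delta,\quad\norm{m'}_1\le2\Delta .
\]
\end{lemma}

\begin{proof}
Maximize $J=\Delta^{-u}|\det(TY)|$ over all $u\ge0$, all $u\times|S|$ matrices $T$
with rows in $D$, and all $|S|\times u$ matrices $Y$ whose rows $Y_x$ have
Euclidean norm at most $1$. Here $J=1$ for $u=0$, and $J=0$ for $u>|S|$. So the
maximum is attained and is at least $1$. Fix a maximizer. By the Cauchy--Binet
formula and Hadamard's inequality,
\[
\Delta^u\le|\det(TY)|\le\sum_I|\det T_I|=2^{-u}\vol(T\K).
\]
Hence $u<v$.

Let $U_x$ be the column of $(TY)^{-1}T$ indexed by $x$, and put
$\nu_x=\norm{U_x}_2$. Viewing $Y_x$ as a column vector, we have
$\sum_xU_xY_x^\top=I$. Replacing $Y_x$ by any $y$ in the unit ball multiplies the
determinant by $1+\ip{y-Y_x}{U_x}$. By maximality, $Y_x$ maximizes
$\ip{\cdot}{U_x}$ on the unit ball. Therefore $U_x=\nu_xY_x$, with
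$\norm{Y_x}_2=1$ whenever $\nu_x>0$. This gives
\[
\sum_x\nu_xY_xY_x^\top=I,\qquad\sum_x\nu_x=u .
\]

Now let $m\in D$, and let $f\in\ker T$ satisfy $\norm{f}_\infty\le1$ and
$\sum_x\nu_xf_x^2\le1/2$. Append the row $m$ to $T$, and replace each $Y_x$ by
$(\sqrt{1-f_x^2}\,Y_x,\ f_x)$. The new pair is admissible. Since $Tf=0$, its
product is block triangular, with determinant
\[
\det(TY)\,\det(I-\Gamma)\,\ip{m}{f},\qquad\text{where }
\Gamma=\sum_x\nu_x\Big(1-\sqrt{1-f_x^2}\Big)Y_xY_x^\top .
\]
The matrix $\Gamma$ is positive semidefinite, with trace at most
$\sum_x\nu_xf_x^2\le1/2$. So $\det(I-\Gamma)\ge1/2$, and maximality of $J$ gives
$|\ip{m}{f}|\le2\Delta$. By homogeneity and $2\sqrt2<3$,
\[
|\ip{m}{f}|\le2\Delta\norm{f}_\infty+3\Delta\norm{\sqrt\nu f}_2
\qquad\text{for all } f\in\ker T .
\]
By the Hahn--Banach theorem, the functional $(f,\sqrt\nu f)\mapsto\ip{m}{f}$
extends to $\R^S\times\R^S$ with the bound
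$2\Delta\norm{f}_\infty+3\Delta\norm{g}_2$ at $(f,g)$. The extension is given by a
pair $(m',h)$ with $\norm{m'}_1\le2\Delta$ and $\norm{h}_2\le3\Delta$. The vector
$m-m'-\sqrt\nu h$ is orthogonal to $\ker T$, so it equals $T^\top c$ for some $c$.
\end{proof}

\begin{lemma}[Boxes]\label{lem:box}
Let $\K=[-1,1]^S$ and $m_1,\dots,m_q\in D$. There is a random linear encoding $z$,
of dimension at most $v+8v\ln(4q/\delta)$, with estimates of the $\ip{m_i}{r}$
that are linear in $z$. For each $r\in\K$, with probability at least $1-\delta$,
all these estimates have error at most $5\Delta$.
\end{lemma}

\begin{proof}
Take $T$ and $\nu$ from Lemma~\ref{lem:lewis}, and $G$ with
$k=\lceil8v\ln(4q/\delta)\rceil$ rows. Let $z=(Tr,\ G\sqrt\nu r)$. Decompose
$m_i=T^\top c_i+\sqrt\nu h_i+m_i'$, and use the estimate
$\ip{c_i}{Tr}+\ip{Gh_i}{G\sqrt\nu r}$. Omitting $m_i'$ costs at most $2\Delta$.
Since $\norm{\sqrt\nu r}_2\le\sqrt v$, inequality \eqref{eq:jl} with
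$\eta=1/\sqrt v$ bounds the remaining error by $3\Delta$, except with probability
$\delta/q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and End of the Proof of
Theorem~\ref{thm:char}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta=18H\eps$. By \eqref{eq:lower}, $v>\cdim_\Delta(\K)$.

\medskip\noindent(a)
Apply Lemma~\ref{lem:ell} with $\eta=1/(36H^2\sqrt v)$. In the original
coordinates, set $z=\mathsf B\Phi^{-1}r$ and $\hat r=\Phi\mathsf B^\top z$. Thus
$\hat r=\phi^\top z$, where $\phi(s)$ is row $s$ of $\Phi\mathsf B^\top$. Let
$\pi_z$ be optimal for $\hat r$. With probability at least $1-\delta$,
\[
\norm{A^{\pi_0}_{\hat r}-A^{\pi_0}_r}_\infty\le\eta\sqrt v\,\Delta=\frac{\eps}{2H}.
\]
Lemma~\ref{lem:basic} then gives regret at most $\eps$. The features require only
policy evaluation for $\pi_0$, pivoted Gram--Schmidt, Gaussian sampling and matrix
algebra. For the unit ball of $L^2(\rho)$, we have
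$\Phi=\operatorname{diag}(\rho)^{-1/2}$, and so $z=\E_\rho[r\phi]$.

\medskip\noindent(b)
Apply Lemma~\ref{lem:box} to the $|S||A|$ vectors $\alpha_{s,a}$. Let $\pi_z$ be
optimal for the estimated advantage function. By Lemma~\ref{lem:basic}, the regret
is at most $10H\Delta=180H^2\eps$.

\medskip\noindent(c)
Pool $\lceil\log_2(2/\delta)\rceil$ independent draws of the given list. With
probability at least $1-\delta/2$, the pool contains a policy $\pi^\circ$ with
regret at most $\eps$ for $r$. Given the pool, apply Lemma~\ref{lem:box}, with
failure probability $\delta/2$, to all vectors $M^\pi_s-M^{\pi_0}_s$ with $\pi$ in
the pool and $s\in S$. This has the stated dimension. It gives estimates
$\hat V^\pi(s)$ of $V^\pi_r(s)-V^{\pi_0}_r(s)$ within $5\Delta$.

Let $\pi_z$ be the policy $\pi$ in the pool that minimizes
$\max_{s,\pi'}(\hat V^{\pi'}(s)-\hat V^\pi(s))$, where $\pi'$ also ranges over the
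pool. This quantity is at most $\eps+10\Delta$ for $\pi^\circ$, and hence for
$\pi_z$. So $V^{\pi^\circ}_r-V^{\pi_z}_r\le\eps+20\Delta$ at every state. The
regret is at most $2\eps+20\Delta\le362H\eps$.

\medskip\noindent(d)
For $j=1,\dots,v$, choose $f_j\in\K$ orthogonal to $m_1,\dots,m_{j-1}$, with
$\theta_j=\norm{f_j}_W$ maximal. Then choose $m_j\in D$ with
$\ip{m_j}{f_j}=\theta_j$. The $\theta_j$ are nonincreasing, and the matrix
$(\ip{m_i}{f_j})$ is triangular. If $T$ has rows $m_j$, then $T\K$ contains the
convex hull of the points $\pm Tf_j$. That hull has volume
$2^v\prod_j\theta_j/v!\ge(2\theta_v/v)^v$. Hence $\theta_v<v\Delta$.

Use the code $z=(\ip{m_j}{r})_{j<v}$, and let $\pi_z$ be optimal for the reward
$\hat r\in\K$ of least Euclidean norm having this code. The reward $(r-\hat r)/2$
lies in $\K$ and is orthogonal to $m_1,\dots,m_{v-1}$. By Lemma~\ref{lem:basic},
the regret is at most $2\theta_v\le36vH\eps$.
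\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Take $\Delta=\eps/(12H)$, $v=1+\cdim_\Delta(\K)$ and $\delta=1/2$. Use
Lemma~\ref{lem:ell} with $\eta=1/\sqrt v$, or Lemma~\ref{lem:box}. With
probability at least $1/2$, we obtain an estimate $\hat A$ within $5\Delta$ of
$A^{\pi_0}_r$, and then $\norm{\hat A}_\infty\le R_0+5\Delta$.

Given the features, $\hat A$ lies in a subspace of dimension at most
$d=O(v\ln(2|S||A|))$. The sup-norm ball of radius $R_0+5\Delta$ in this subspace
has a $\Delta$-net with at most $(11+2R_0/\Delta)^d$ points. List one optimal
policy for each net point. By Lemma~\ref{lem:basic}, the policy of the point
nearest to $\hat A$ has regret at most $12H\Delta=\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
For part 1, encode a state of maximal reward. The policy goes there by a shortest
path and stays. The reward at time $0$ does not depend on the policy. This policy
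loses at most $2$ at each of the times $1,\dots,L-1$, and nothing afterwards.

For part 2, assume $d\le N$ and fix a starting state $s_0$. First fix a draw of
the model. It makes measurements $z_i=\ip{q_i}{r}$, where $q_i$ depends on
$z_1,\dots,z_{i-1}$. By Gram--Schmidt, with redundant measurements replaced by new
ones, we may assume that $q_1,\dots,q_d$ are orthonormal along every run.

Let $g$ be a standard Gaussian vector and $\tau=1/(16\sqrt{\ln N})$. Let
$\mathbb P_0$ be the law of $z$ when $r=\tau g$. For $x\in S$, let $\mathbb P_x$
be its law when $r=\tau g+\frac34\mathbf 1_x$. Given the earlier measurements,
$z_i$ is Gaussian with variance $\tau^2$. Its mean is $0$ under $\mathbb P_0$ and
$\frac34q_i(x)$ under $\mathbb P_x$. The chain rule gives
\[
\frac1N\sum_x\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)
=\frac{9}{32\tau^2N}\,\E_0\sum_{i,x}q_i(x)^2=\frac{72\,d\ln N}{N}.
\]
Let $\mathcal E_x$ be the event $M^{\pi_z}_{s_0}(x)\ge H/3$. At most three of
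these events occur together, because $M^{\pi_z}_{s_0}$ has total mass $H$. By the
inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:pinsker}
\frac1N\sum_x\mathbb P_x(\mathcal E_x)\le\frac3N+6\sqrt{\frac{d\ln N}{N}}.
\end{equation}
This bound remains true after averaging over the draw of the model.

On the other hand, $\norm{\tau g}_\infty\le1/8$ with probability at least $1-1/N$.
On this event, $r=\tau g+\frac34\mathbf 1_x$ belongs to $\K$, and for every $\pi$,
\[
V^\star_r(s_0)\ge\tfrac58H-L\ge\tfrac12H,\qquad
V^\pi_r(s_0)\le\tfrac18H+\tfrac34M^\pi_{s_0}(x).
\]
Regret at most $H/8$ then implies $\mathcal E_x$. So the averaged left side of
\eqref{eq:pinsker} is at least $\frac12(1-1/N)$. Since $N\ge16$, we obtain
$6\sqrt{d\ln N/N}\ge9/32$, and hence $d\ge N/(500\ln N)$.
\end{proof}

\end{document}
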